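# Comparison Inequalities and Empirical Central Limit Theorems under Nonuniform φ-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the empirical process of identically distributed dependent variables, indexed by any countable class of integrable functions, with the empirical processes of independent samples of at most the same size. The dependence enters only through the $\phi$-mixing coefficients between the past and one future observation. We deduce that every pointwise separable $P$-Donsker class satisfies the empirical central limit theorem along any stationary sequence with marginal $P$ such that $\sum\phi_{\infty,1}(k)<\infty$. The limit is a mixture of Gaussian processes. No nonsummable rate has this property. For random fields on $\mathbb Z^d$ the same conclusion holds when $\sum\phi_{\infty,1}(k)^{1/d}<\infty$.

## 1 Introduction

For independent observations with distribution $P$, the classes of functions over which the empirical process converges weakly, called $P$-Donsker classes, are well understood. Sufficient conditions were given by Dudley [14], by Pollard [23] in terms of universal entropy, and by Ossiander [21] in terms of $\mathbb L^2$-entropy with bracketing. None of them is necessary, and finer criteria were obtained in [16] and [1].

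For dependent observations, these conditions have been adapted one at a time. Doukhan, Massart and Rio [13] extended Ossiander's theorem to absolutely regular sequences, and Rio [24] did the same for Pollard's theorem. Dedecker, Kroll, Merlevède and Wendler [11] recently obtained a bracketing condition under geometric strong mixing. For uniformly mixing sequences, Samson [25] proved a Bernstein inequality, and hence Ossiander's theorem, when the square roots of the coefficients are summable. In all these results the coefficients involve the whole future of the sequence.

Dedecker and Louhichi [12] worked instead with the nonuniform coefficients $\phi_{\infty,r}$, which involve only $r$ future observations. These are the natural coefficients for random fields, since uniform mixing forces a stationary field to be $m$-dependent (Bradley [6]). Starting from the inequalities of [10], they proved tightness with $\mathbb L^\infty$-brackets if $\sum\phi_{\infty,1}(k)<\infty$, and with $\mathbb L^4$-brackets if $\sum k\phi_{\infty,2}(k)<\infty$. They conjectured that $\mathbb L^{2r/(r-1)}$-brackets suffice if $\sum k^{r-1}\phi_{\infty,r}(k)<\infty$.

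We show that no such exchange between mixing and entropy is needed. Under the weakest of these assumptions, $\sum\phi_{\infty,1}(k)<\infty$, the empirical central limit theorem holds for *every* $P$-Donsker class satisfying the usual separability condition, and this rate is optimal. The result follows from a comparison inequality which requires neither stationarity nor the Donsker property.

Among earlier transfer results, let us mention the one of Nobel and Dembo [20] for the Glivenko-Cantelli property under absolute regularity. Dagan, Daskalakis, Dikkala and Jayanti [8] bound the empirical process by the Gaussian complexity of the dependent sample, under a strengthening of Dobrushin's condition. Barrera and Gobet [2] use coefficients with one future observation and couple sparse subsequences with independent ones. This costs a factor growing with the sample size, which cannot be afforded in a central limit theorem.

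Since $\phi_{\infty,1}$ gives no control on the joint law of a future block, blocks cannot be coupled. We arrange the observations in a random forest instead, and show that each generation is dominated by a small independent sample. We combine this with a Bernstein inequality and with two theorems on independent variables: the decomposition theorem for empirical processes [26], [5], and the theorem of Park and Pham [22] on positive processes.

Notations are fixed in Section 2. The comparison inequality, Theorem 3.1, is stated in Section 3 and extended to random fields in Section 4. Section 5 contains the limit theorems, the proof of the conjecture of [12] and the counterexamples. Theorem 3.1 is proved in Section 6, and the Bernstein inequality in the Appendix.

## 2 Empirical process, Donsker classes and mixing coefficients

Let $P$ be a probability measure on a Polish space $\mathcal X$. For a function $f$ on $\mathcal X$, we write $\|f\|_p$ for its norm in $\mathbb L^p(P)$, and $\bar f=f-P(f)$. Given variables $X_1,\dots,X_n$ with common distribution $P$, set
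$$S_n(f)=\sum_{i=1}^n\bar f(X_i),\qquad Z_n=\frac{S_n}{\sqrt n},\qquad \|Z_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|Z_n(f)|.$$
Let $(X'_i)$ be an i.i.d. sequence with marginal $P$, independent of $(X_i)$, and let $S'_m$ and $Z'_m$ be the corresponding processes. For a countable class $\mathcal F$ of integrable functions, define
$$\kappa_m(\mathcal F)=\mathbb E\|Z'_m\|_{\mathcal F},\qquad K_n(\mathcal F)=\max_{1\le m\le n}\Big(\frac mn\Big)^{1/4}\kappa_m(\mathcal F).$$
Note that $\sqrt nK_n(\mathcal F)$ is nondecreasing in $n$. The letter $C$ denotes absolute constants, which may change from line to line.

A class $\mathcal F$ of square integrable functions, such that $\sup_{f\in\mathcal F}|\bar f(x)|<\infty$ for every $x$, is *$P$-Donsker* if $Z'_m$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit, in the sense of [27]. It is *pointwise separable* if it has a countable subset $\mathcal F_0$ such that each element of $\mathcal F$ is the limit, both pointwise and in $\mathbb L^2(P)$, of a sequence in $\mathcal F_0$. Put $\rho(f,g)=\|\bar f-\bar g\|_2$ and $\mathcal F^\delta=\{f-g: f,g\in\mathcal F_0,\ \rho(f,g)<\delta\}$. If $\mathcal F$ is $P$-Donsker, then $(\mathcal F,\rho)$ is totally bounded, each $\kappa_m(\mathcal F^\delta)$ is finite, and
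$$\lim_{\delta\to0}\limsup_{m\to\infty}\kappa_m(\mathcal F^\delta)=0\tag{2.1}$$
(see [27], Section 2.3).

For two $\sigma$-algebras, let $\phi(\mathcal U,\mathcal V)=\sup_{V\in\mathcal V}\|\mathbb P(V|\mathcal U)-\mathbb P(V)\|_\infty$. With $\mathcal M_i=\sigma(X_1,\dots,X_i)$ and $\mathcal M_0$ trivial, define
$$\phi_{i,j}=\phi(\mathcal M_i,\sigma(X_j)),\qquad \Phi=\max_{0\le i<n}\sum_{j=i+1}^n\phi_{i,j}.$$
For a strictly stationary family $(X_i)_{i\in\mathbb Z^d}$, define
$$\phi_{\infty,1}(k)=\begin{cases}\phi(\sigma(X_i,\ i\le -k),\sigma(X_0))&\text{if }d=1,\\ \phi(\sigma(X_i,\ |i|\ge k),\sigma(X_0))&\text{if }d\ge2,\end{cases}$$
where $|\cdot|$ is the maximum norm.

## 3 From independent to dependent observations

Our main result is the following.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ have common distribution $P$. For any countable class $\mathcal F$ of integrable functions,*
$$\mathbb E\|Z_n\|_{\mathcal F}\le C(1+\Phi)\,K_n(\mathcal F).$$

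One ingredient of the proof is an inequality for a single function, which has the same form as in the independent case.

**Proposition 3.2.** *Let $X_1,\dots,X_n$ have common distribution $P$. For any bounded $f$ and any $p\ge2$,*
$$\big(\mathbb E|Z_n(f)|^p\big)^{1/p}\le C(1+\Phi)\Big(\sqrt p\,\|f\|_2+\frac{p\|f\|_\infty}{\sqrt n}\Big).$$

Earlier inequalities of this type for nonuniform coefficients ([10], [28]) involve more than one future observation and have a larger second term.

**Remark 3.3.** If $\kappa_m(\mathcal F)\le Am^a$ for all $m$ and some $a\ge0$, then $\mathbb E\|Z_n\|_{\mathcal F}\le C(1+\Phi)An^a$. Polynomial rates of uniform convergence are therefore preserved, including those of classes which are not Donsker.

**Remark 3.4.** One cannot replace $K_n$ by $\kappa_n$. Consider the stationary chain on $\{1,\dots,M\}$ which stays in place with probability $1/2$ and is otherwise resampled uniformly. Then $\Phi\le1$. Let $\mathcal F$ consist of the indicators of points. As $M\to\infty$, $\sqrt n\kappa_n$ tends to $1$, whereas $\mathbb E\|S_n\|_{\mathcal F}$ tends to the expected length of the longest stay, which is of order $\log n$.

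**Remark 3.5.** A bound on $\Phi$ does not imply any classical mixing condition. Let $(U_j)$ be i.i.d. and uniform on the circle, let $(R_j)$ be i.i.d. positive integers, and let $(\theta_j)$ be any sequence of random points of the circle, the three sequences being independent. Then $X_j=(U_j,U_{j-R_j}+\theta_j)$ is uniform on the torus and $\phi_{i,j}\le\mathbb P(R_0\ge j-i)$, so that $\Phi\le\mathbb E(R_0)$. When $R_j\equiv1$, the arbitrary variable $\theta_j$ is a function of $(X_{j-1},X_j)$.

## 4 From sequences to random fields

For a finite subset $\Lambda$ of $\mathbb Z^d$, put $S_\Lambda(f)=\sum_{i\in\Lambda}\bar f(X_i)$.

**Theorem 4.1.** *Let $d\ge1$, and let $(X_i)_{i\in\mathbb Z^d}$ be strictly stationary with marginal $P$. Assume that*
$$\Sigma=\sum_{k\ge1}\phi_{\infty,1}(k)^{1/d}<\infty.\tag{4.1}$$
*There is a constant $A$, depending only on $d$ and $\Sigma$, such that for any finite nonempty $\Lambda$ and any countable class $\mathcal F$ of integrable functions,*
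$$\mathbb E\|S_\Lambda\|_{\mathcal F}\le A\sqrt{|\Lambda|}\,K_{|\Lambda|}(\mathcal F).$$

*Proof.* For $d=1$, this is Theorem 3.1. For $d\ge2$ we average over the translates of a Cantor-like set. Such sets were used for mixing sequences in [19].

Write $\phi=\phi_{\infty,1}$ and $\eta=(1+8d\Sigma)^{-1}$. For $r\ge0$, let $w_r$ be the number of integers $k\ge1$ such that $\eta\phi(k)^{1/d}>2^{-r}$. Then $\sum_r2^{-r}w_r\le2\eta\Sigma$.

Choose $R$ such that $2^R$ exceeds the diameter of $\Lambda$, and let $z$ be uniform on $\{0,\dots,2^R-1\}^d$, independent of the field. Consider the dyadic cubes of side $2^r$, $0\le r\le R$, translated by $z$. Let $\Lambda_z$ be the set of sites $j\in\Lambda$ which, for each $r\le R$, are at distance greater than $w_r$ from the complement of their cube of side $2^r$. The probability $p$ that $j\in\Lambda_z$ is the same for all $j\in\Lambda$, and
$$p\ge1-2d\sum_r2^{-r}w_r\ge1/2.$$

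Fix $z$, and enumerate $\Lambda_z$ so that the sites of each cube are consecutive. Fix a site $i$. For a later site $j$, let $Q$ be the largest cube containing $j$ but not $i$. Neither $i$ nor any earlier site belongs to $Q$. Hence the coefficient between these sites and $j$ is at most $\phi(\mathrm{dist}(j,Q^c))$.

At most $2^d$ cubes $Q$ of side $2^r$ arise in this way. Each has at most $2d\,2^{r(d-1)}$ sites at distance $k$ from its complement. Moreover $k>w_r$ implies $2^r\eta\phi(k)^{1/d}\le1$. For this enumeration we thus have
$$\Phi\le2^{d+1}d\sum_{k\ge1}\phi(k)\sum_{r:\,w_r<k}2^{r(d-1)}\le2^{d+2}d\,\eta^{1-d}\,\Sigma.$$
Since $pS_\Lambda$ is the average of $S_{\Lambda_z}$ over $z$, the result follows from Theorem 3.1 and the monotonicity of $\sqrt nK_n$. ∎

Condition (4.1) holds if $\phi_{\infty,1}(k)=O(k^{-a})$ for some $a>d$. This covers stationary finite range Gibbs fields in Dobrushin's uniqueness region, for which the decay is exponential (see [15], Chapter 8).

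## 5 Empirical central limit theorems

In this section $(X_i)_{i\in\mathbb Z^d}$ is strictly stationary with marginal $P$, $\mathcal I$ is its invariant $\sigma$-algebra, and $Z_n=n^{-d/2}S_{\{1,\dots,n\}^d}$. We need the following particular case of a theorem of Dedecker [9].

**Theorem 5.1.** *Assume that $\sum k^{d-1}\phi_{\infty,1}(k)<\infty$. For bounded $f$ and $g$, let*
$$\Gamma(f,g)=\sum_{k\in\mathbb Z^d}\mathbb E\big(\bar f(X_0)\bar g(X_k)\,\big|\,\mathcal I\big).$$
*Then $Z_n(f)$ converges in distribution to $\varepsilon\sqrt{\Gamma(f,f)}$, where $\varepsilon$ is standard normal and independent of $\mathcal I$.*

**Theorem 5.2.** *Assume (4.1), which for $d=1$ reads $\sum\phi_{\infty,1}(k)<\infty$. Then $\Gamma$ extends to $\mathbb L^2(P)\times\mathbb L^2(P)$ by continuity in probability. For every pointwise separable $P$-Donsker class $\mathcal F$, the process $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit, which is a mixture of centered Gaussian processes with random covariance $\Gamma$. In the ergodic case the limit is Gaussian.*

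*Proof.* By monotonicity $k\phi_{\infty,1}(k)^{1/d}\le\Sigma$, so that Theorem 5.1 applies. Theorem 4.1 for a single function gives
$$\mathbb E|Z_n(f)|\le A\|f\|_2.\tag{5.1}$$
By Fatou's lemma, $\mathbb E\sqrt{\Gamma(f,f)}\le2A\|f\|_2$ for bounded $f$. As $\Gamma$ is bilinear and nonnegative, it extends as stated. Approximating by bounded functions and using (5.1), we see that the conclusion of Theorem 5.1 holds for all $f$ in $\mathbb L^2(P)$. Finite-dimensional convergence follows by linearity.

Next, by separability and Theorem 4.1,
$$\limsup_{n\to\infty}\mathbb E\Big(\sup_{\rho(f,g)<\delta}|Z_n(f)-Z_n(g)|\Big)\le A\limsup_{n\to\infty}K_{n^d}(\mathcal F^\delta)\le A\limsup_{m\to\infty}\kappa_m(\mathcal F^\delta).$$
By (2.1), $Z_n$ is asymptotically $\rho$-equicontinuous. Since $(\mathcal F,\rho)$ is totally bounded, the result follows from [27], Theorems 1.5.4 and 1.5.7. ∎

Taking for $\mathcal F$ a countable norming set of linear forms, we obtain a central limit theorem which needs no geometric assumption on the space.

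**Corollary 5.3.** *Let $\mathcal X$ be a separable Banach space and assume (4.1). If $m^{-1/2}(X'_1+\dots+X'_m)$ converges in distribution in $\mathcal X$, then so does $n^{-d/2}\sum_{i\in\{1,\dots,n\}^d}X_i$.*

Under a bracketing condition, separability is not needed. Let $\mathbb H(\mathcal F,u,\|.\|_2)$ be the logarithm of the least number of brackets of $\mathbb L^2$-size $u$ covering $\mathcal F$.

**Corollary 5.4.** *Let $d=1$. If $\sum\phi_{\infty,1}(k)<\infty$ and $\int_0^1\sqrt{\mathbb H(\mathcal F,u,\|.\|_2)}\,du<\infty$, then $Z_n$ is asymptotically $\|.\|_2$-equicontinuous. In particular, the conjecture of [12], Section 4.4, is true.*

*Proof.* Let $\mathcal G$ be a finite set of centered functions with $\|g\|_2\le\delta$ and $\|g\|_\infty\le m$, and let $H=\max(1,\log|\mathcal G|)$. Proposition 3.2 with $p=2H$ gives
$$\mathbb E\|Z_n\|_{\mathcal G}\le C(1+\Sigma)\big(\delta\sqrt H+mH/\sqrt n\big).$$
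By Theorem 3.3 of [12] (see Section 4.1 there), this inequality and the entropy condition imply the equicontinuity. The conjecture follows, because $\phi_{\infty,1}\le\phi_{\infty,r}$ and $\|.\|_2\le\|.\|_{2r/(r-1)}$. ∎

A class reduced to one square integrable function is Donsker. The next result therefore shows that the rate in Theorem 5.2 is exactly the right one for $d=1$, and has the right exponent for $d\ge2$.

**Theorem 5.5.** *Let $(a_k)_{k\ge1}$ be a nonincreasing sequence in $[0,1]$. Assume that $\sum a_k=\infty$ if $d=1$, and that $\limsup k^da_k=\infty$ if $d\ge2$. There is a strictly stationary family of centered, square integrable real variables such that $\phi_{\infty,1}(k)\le a_k$ for all $k$ and, for $f(x)=x$, $|Z_n(f)|$ tends to infinity in probability.*

*Proof.* *Case $d=1$.* Decreasing the $a_k$ if necessary, assume that $a_k\to0$. Let $(R_j)$ be i.i.d. nonnegative integers with $\mathbb P(R_0\ge k)=a_k$. Since $\mathbb E(R_0)=\infty$, the constant $1$ is not square integrable for the measure with masses $k\mathbb P(R_0=k)$. Hence there is a function $h\ge0$ with $\mathbb E(R_0h(R_0)^2)<\infty$ and $\mathbb E(R_0h(R_0))=\infty$.

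Let $(\xi_i)$ be an independent sequence of i.i.d. standard normal variables, and set
$$X_j=h(R_j)\sum_{j-R_j<i\le j}\xi_i.$$
Then $\mathbb E(X_0^2)<\infty$. On $\{R_k\le k\}$, the variable $X_k$ depends only on $R_k,\xi_1,\dots,\xi_k$, so that $\phi_{\infty,1}(k)\le a_k$. Given $(R_j)$, the variable $Z_n(f)$ is centered Gaussian. For any integer $T\ge1$, the Cauchy-Schwarz inequality applied to the coefficients of $\xi_{1-T},\dots,\xi_n$ bounds its conditional variance from below by
$$\frac1{n(n+T)}\Big(\sum_{j=1}^nR_jh(R_j)\mathbf 1_{R_j\le T}\Big)^2.$$
Letting $n$ and then $T$ tend to infinity, we see that this variance tends to infinity almost surely.

*Case $d\ge2$.* For $r\ge1$, choose $L_r$ with $L_r^da_{L_r}\ge8^r$, and put $p_r=2^{-r}a_{L_r}$ and $h_r^2=2^{-r}/p_r$. For each $r$, take a uniformly translated partition of $\mathbb Z^d$ into cubes of side $L_r$, and attach a standard normal variable to each cube. Give each site $j$ a mark $R_j$, equal to $r$ with probability $p_r$ and to $0$ with the remaining probability. All these choices are independent. If $R_j=r\ge1$, let $X_j$ be $h_r$ times the variable attached to the cube of the $r$-th partition containing $j$. If $R_j=0$, let $X_j=0$.

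Then $\mathbb E(X_0^2)=1$ and $\phi_{\infty,1}(k)\le\sum_{r:L_r>k}p_r\le a_k$. Given the marks and the partitions, $Z_n(f)$ is centered Gaussian. As above, the lower limit of its conditional variance is almost surely at least $h_r^2p_r^2L_r^d\ge2^r$, for every $r$. ∎

For $d\ge2$, we do not know whether $\sum k^{d-1}\phi_{\infty,1}(k)<\infty$ is sufficient in Theorem 5.2.

## 6 Chaining

This section is devoted to the proof of Theorem 3.1.

### 6.1 Reductions

By monotone convergence, we may assume that $\mathcal F$ is finite. For fixed $n$, both $\mathbb E\|Z_n\|_{\mathcal F}$ and $K_n(\mathcal F)$ are continuous in each function for the norm $\|.\|_1$. We may therefore assume that the functions are measurable with respect to a finite partition. Replacing $X_i$ by its cell does not increase $\Phi$. So we take $\mathcal X$ finite, $P(x)>0$ for every $x$, and the functions of $\mathcal F$ centered.

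Next, let $\delta=(1+4\Phi)^{-1}$. Independently for each $j$, put $X_j^*=X_j$ with probability $\delta$, and $X^*_j=X'_j$ otherwise. The coefficients of $(X_j^*)$ are at most $\delta\phi_{i,j}$. Its empirical process satisfies $\mathbb E(Z_n^*|X_1,\dots,X_n)=\delta Z_n$. By Jensen's inequality, it is enough to prove the theorem when
$$\Phi\le1/4.\tag{6.1}$$
The same reductions apply to Proposition 3.2. They are in force in the rest of the paper.

Write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $\mathcal M_i$, and $\mu_{i,j}$ for the conditional law of $X_j$ given $\mathcal M_i$.

**Lemma 6.1.** *Let $A_{i+1},\dots,A_n$ be subsets of $\mathcal X$. Put $W=\sum_{j>i}\mathbf 1_{A_j}(X_j)$ and $w=\sum_{j>i}P(A_j)$. Then $\mathbb E_i((4/3)^W)\le2^{4w+1}$.*

*Proof.* Suppose first that $w\le1/4$. At any time, the conditional probability that $X_j\in A_j$ for some later $j$ is at most $w+\Phi\le1/2$. Hence $\mathbb P_i(W\ge k)\le2^{-k}$ and $\mathbb E_i((4/3)^W)\le3/2$.

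In general, split the indices into consecutive groups, closing a group as soon as its mass $\sum P(A_j)$ exceeds $1/4$. There are at most $4w+1$ groups. By the first case, applied without the last index, each group contributes a conditional factor at most $(3/2)(4/3)=2$. ∎

From this lemma we derive in the Appendix that, for any $f$ and any $x\ge1$,
$$\mathbb P\Big(|S_n(f)|>C\big(\sqrt{nx}\,\|f\|_2+x\|f\|_\infty\big)\Big)\le e^{-x}.\tag{6.2}$$

### 6.2 A random forest

The following construction resembles the regeneration schemes for chains with long memory (cf. [7]), but it uses only one-dimensional conditional laws.

**Definitions 6.2.** *For $1\le i<j\le n$, say that $j$ covers $i$ if*
$$\mu_{t,j}(X_j)>2P(X_j)\quad\text{for every }t\text{ with }i\le t<j.$$
*This event belongs to $\mathcal M_j$. Let $\nu(i)$ be the first index covering $i$, or $\infty$ if there is none, and put $\nu(\infty)=\infty$. The iterates $\nu^h(i)$, with $\nu^0(i)=i$, are stopping times. The ancestors of $i$ are the finite $\nu^h(i)$, $h\ge1$. Their number $D_i$ is the depth of $i$. Two indices are unrelated if neither is an ancestor of the other.*

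**Facts 6.3.**

1. *If $j$ covers $i$, then $j$ is an ancestor of $i$.*
2. *If $j$ is an ancestor of $i$, then it is an ancestor of every $t$ in $[i,j[$.*
3. *$\mathbb P_i(D_i\ge h)\le2^{-h}$.*
4. *For $i<j$, $\mathbb P_i(X_j=x\text{ and }j\text{ does not cover }i)\le2P(x)$.*

*Proof.* If $j$ covers $i$, then it covers every $t$ in $[i,j[$. So either $\nu(i)=j$ or $j$ covers $\nu(i)$, and 1 follows by induction.

For 2, choose $h$ with $\nu^h(i)\le t<\nu^{h+1}(i)\le j$. Then $\nu^{h+1}(i)$ covers $t$, and we apply 1.

For 3, the set $B=\{x:\mu_{i,j}(x)>2P(x)\}$ satisfies $\mu_{i,j}(B)\le2(\mu_{i,j}(B)-P(B))\le2\phi_{i,j}$. Hence $\mathbb P_i(\nu(i)<\infty)\le2\Phi\le1/2$, and we iterate at the times $\nu^h(i)$.

For 4, let $\tau$ be the first $t$ in $[i,j[$ such that $\mu_{t,j}(x)\le2P(x)$, or $\infty$ if there is none. The event under consideration is $\{X_j=x,\ \tau<\infty\}$, and it suffices to condition on $\mathcal M_\tau$. ∎

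For a positive integer $u$, let $\Omega_u$ be the event that
$$\#\{i:D_i\ge h\}\le un2^{-h/8}\quad\text{for every }h\ge0.$$
The variable $n^{-1}\#\{i:D_i\ge h\}$ lies in $[0,1]$, so by Fact 3 its fourth moment is at most $2^{-h}$. Consequently
$$\mathbb P(\Omega_u^c)\le u^{-4}\sum_{h\ge0}2^{-h/2}\le4u^{-4}.\tag{6.3}$$

The next lemma is the main point. On $\Omega_u$, unrelated observations of depth at least $h$ have smaller factorial moments than a Poisson process with intensity $\lambda_hP$, where
$$\lambda_h=16\,u\,n\,2^{-h/16}.$$

**Lemma 6.4.** *Let $h\ge0$, $s\ge1$ and $x_1,\dots,x_s\in\mathcal X$. Let $\mathcal N$ be the number of $s$-tuples $(i_1,\dots,i_s)$ of distinct, pairwise unrelated indices of depth at least $h$ such that $X_{i_k}=x_k$ for all $k$. Then*
$$\mathbb E(\mathcal N\mathbf 1_{\Omega_u})\le\lambda_h^s\prod_{k=1}^sP(x_k).$$

*Proof.* It suffices to obtain this bound, divided by $s!$, for increasing tuples. Put $h'=\lfloor h/2\rfloor$ and $i_{s+1}=n+1$. To an increasing tuple counted by $\mathcal N$, associate
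$$J=\{k:\nu^{h'}(i_k)\ge i_{k+1}\}\subset\{1,\dots,s-1\}.$$
For $k\in J$, Fact 2 shows that every index in $[i_k,i_{k+1}[$ has $\nu^{h'}(i_k)$ as an ancestor, and so has depth at least $h/2$. On $\Omega_u$ we therefore have
$$\sum_{k\in J}(i_{k+1}-i_k)\le un2^{-h/16}.\tag{6.4}$$

Fix a deterministic set $J\subset\{1,\dots,s-1\}$, with $a$ elements. An increasing tuple is determined by its $s$ gaps $i_{k+1}-i_k$, whose sum is at most $n$. There are at most $T^a/a!$ sequences of $a$ positive integers with sum at most $T$. So the number of tuples satisfying (6.4) is at most
$$\frac{(un2^{-h/16})^a}{a!}\,\frac{n^{s-a}}{(s-a)!}.\tag{6.5}$$

Fix such a tuple. Let $\tau_k=i_k$ if $k\in J$, and $\tau_k=\nu^{h'}(i_k)$ otherwise. Define $E_0=\{X_{i_1}=x_1\}$, $E_s=\{\tau_s\le n\}$ and, for $1\le k<s$,
$$E_k=\{\tau_k<i_{k+1},\ X_{i_{k+1}}=x_{k+1},\ i_{k+1}\text{ does not cover }\tau_k\}.$$
If the tuple is counted by $\mathcal N$ with associated set $J$, then all these events occur. Indeed, an index covering $\tau_k$ is an ancestor of $i_k$, by Fact 1.

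For $k<s$, the event $E_k$ belongs to $\mathcal M_{i_{k+1}}$. For $1\le k<s$, Fact 4 applied at time $\tau_k$ gives
$$\mathbb P_{i_k}(E_k)\le2P(x_{k+1})\,\mathbb P_{i_k}(\tau_k\le n).$$
Using Fact 3 for each $k\notin J$, we get by successive conditioning
$$\mathbb P(E_0\cap\dots\cap E_s)\le2^s2^{-h'(s-a)}\prod_kP(x_k).\tag{6.6}$$
Multiply (6.5) by (6.6) and sum over the at most $2^s$ sets $J$. Since $2^{-h'}\le2u2^{-h/16}$ and $s!\le2^sa!(s-a)!$, the result follows. ∎

### 6.3 Sums of nonnegative functions

For a finite class $\mathcal G$ of nonnegative functions, let
$$M_{\mathcal G}(m)=\mathbb E\Big(\max_{g\in\mathcal G}\sum_{i=1}^mg(X_i')\Big).$$
This is a nondecreasing and subadditive function of $m$. A multiset is a map $w:\mathcal X\to\mathbb N$. We use the following result of Park and Pham ([22], Theorem 3.1 of the arXiv version).

**Theorem 6.5.** *There is an absolute constant $L$ with the following property. If $M_{\mathcal G}(m)>0$, there is a family $\mathcal W$ of multisets such that*
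$$\sum_{w\in\mathcal W}\prod_{x}\frac{(mP(x))^{w(x)}}{w(x)!}\le\frac12,$$
*and every multiset $v$ with $\max_{g\in\mathcal G}\sum_xv(x)g(x)\ge LM_{\mathcal G}(m)$ contains an element of $\mathcal W$.*

**Lemma 6.6.** *Let $b>0$. Assume that the functions of $\mathcal G$ take values in $[0,b]$ and that $M_{\mathcal G}(\lceil\lambda_h\rceil)\le b$. Then, for every positive integer $k$,*
$$\mathbb P\Big(\Omega_u,\ \max_{g\in\mathcal G}\sum_{i:D_i=h}g(X_i)\ge k(L+1)b\Big)\le2^{-k}.$$

*Proof.* We may assume that some function of $\mathcal G$ is nonzero. Take $\mathcal W$ as in Theorem 6.5, with $m=\lceil\lambda_h\rceil$. On the event above, a greedy splitting gives $k$ disjoint subsets of $\{i:D_i=h\}$, on each of which some $g$ has sum at least $Lb$. So there are $k$ disjoint subsets of $\{i:D_i=h\}$ whose multisets of observations $w_1,\dots,w_k$ belong to $\mathcal W$.

Indices of equal depth are unrelated. By Lemma 6.4, for given $w_1,\dots,w_k$, the expected number on $\Omega_u$ of such $k$-tuples of subsets is at most
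$$\prod_{l=1}^k\prod_x\frac{(mP(x))^{w_l(x)}}{w_l(x)!}.$$
It remains to sum over $\mathcal W^k$. ∎

Each observation will be truncated at a level depending on its depth. The next lemma controls the cost of doing so.

**Lemma 6.7.** *Let $s$ be a positive integer, and let $B_0\subset B_1\subset\cdots$ be subsets of $\mathcal X$ with $P(B_h)\le2s(h+1)^{12}/n$. Then*
$$\mathbb P\big(\Omega_u,\ \#\{i:X_i\in B_{D_i}\}>Cus\big)\le Ce^{-2us}.$$

*Proof.* Let $N$ run over the powers of two in $[1,n]$. Put $H_N=\{i:D_i\ge N-1\}$ and $G_N=B_{2N-2}$, so that $P(G_N)\le2^{13}sN^{12}/n$. If $X_i\in B_{D_i}$ and $N\le D_i+1<2N$, then $i\in H_N$ and $X_i\in G_N$.

Call a maximal interval of $H_N$ *marked* if it contains an index $i$ with $X_i\in G_N$, and let $Y_N$ be the number of marked intervals. By Fact 2, indices from different maximal intervals are unrelated. Let $L_1$ be a large absolute constant and $y=\lfloor L_1us/N\rfloor+1$. Lemma 6.4 gives
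$$\mathbb P(\Omega_u,Y_N\ge y)\le\frac{(\lambda_{N-1}P(G_N))^y}{y!}\le\Big(\frac{CN^{13}2^{-N/16}}{L_1}\Big)^y\le2^{-Ny/32}\le2^{-N/64}e^{-2us},$$
where the last step uses $Ny\ge\max(N,L_1us)$. Thus on $\Omega_u$, outside an event of probability at most $Ce^{-2us}$,
$$Y_N\le L_1us/N\quad\text{for every }N.\tag{6.7}$$

Divide $\{1,\dots,n\}$ into at most $sN^{12}$ consecutive cells of length $\ell_N=\lceil n/(sN^{12})\rceil$, the last one being possibly shorter. On $\Omega_u$ and under (6.7), the marked intervals of $H_N$ meet at most
$$|H_N|/\ell_N+2Y_N\le Cus/N=:q_N$$
cells.

Consider all the deterministic families $(J_N)$ in which each $J_N$ is a union of at most $q_N$ cells. We use the inequality $\sum_{a\le q}\binom Ta\le z^{-q}e^{zT}$, valid for $0<z\le1$, with $z=N^{-13}$. It shows that the number of these families is at most
$$\prod_N\exp(13q_N\log N+s/N)\le e^{Cus}.$$
Given such a family, let $A_i$ be the union of the sets $G_N$ for which $i\in J_N$. Since $\ell_NP(G_N)\le2^{13}+1$,
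$$\sum_iP(A_i)\le\sum_Nq_N\ell_NP(G_N)\le Cus.$$
By Lemma 6.1 and a union bound, there is an absolute constant $L_2$ such that, with probability at least $1-e^{-2us}$, we have $\sum_i\mathbf 1_{A_i}(X_i)\le L_2us$ for all the families. On $\Omega_u$ and under (6.7), one of these sums is at least $\#\{i:X_i\in B_{D_i}\}$. ∎

### 6.4 Proof of Theorem 3.1

Write $\kappa_m=\kappa_m(\mathcal F)$ and $K=K_n(\mathcal F)$. If $K=0$ all the functions vanish, so assume that $K>0$. We need the following part of the decomposition theorem for empirical processes ([26], Theorem 6.8.3), which rests on the work of Bednorz and Latała [4] and of Bednorz and Martynek [5].

**Theorem 6.8.** *Let $\mathcal F$ be a finite class of centered functions. Each $f$ in $\mathcal F$ can be written $f=f_1+f_2$, so that*
$$\mathbb E\Big(\max_{f\in\mathcal F}\sum_{i=1}^n|f_2(X'_i)|\Big)\le C\sqrt n\,\kappa_n$$
*and the following holds. There are nested partitions $(\mathcal P_k)_{k\ge0}$ of $\{f_1:f\in\mathcal F\}\cup\{0\}$, with $|\mathcal P_0|=1$ and $|\mathcal P_k|\le2^{2^k}$, such that the $\mathbb L^2$-diameter $\delta_k(f)$ of the cell of $\mathcal P_k$ containing $f_1$ satisfies*
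$$\sum_{k\ge0}2^{k/2}\delta_k(f)\le C\kappa_n.\tag{6.8}$$

In particular $\|f_2\|_1\le C\kappa_n/\sqrt n$. Choose a point in each cell, taking $0$ in the cell of $\mathcal P_0$. Let $\pi_kf$ be the point chosen in the cell of $\mathcal P_k$ containing $f_1$, and let $\Delta_kf=\pi_{k+1}f-\pi_kf$. Then $\|\Delta_kf\|_2\le\delta_k(f)$ and $f_1=\sum_k\Delta_kf$, the sum being finite.

We now use the adaptive truncation of Bass [3] and Ossiander [21], once for each depth.

**Definitions 6.9.** *For $h\ge0$, let $m_h=\lceil n(h+1)^{-12}\rceil$ and*
$$B_{k,h}(f)=\bigcup_{l\le k}\big\{|\Delta_lf|>\sqrt{m_h}\,2^{-l/2}\delta_l(f)\big\},$$
$$t_hf=\sum_{k\ge0}\Delta_kf\,\mathbf 1_{B_{k,h}(f)^c},\qquad r_hf=f-t_hf,\qquad\mathcal G_h=\{|r_hf|:f\in\mathcal F\}.$$

The set $B_{k,h}(f)$ increases with $h$ and depends only on the cell of $\mathcal P_{k+1}$ containing $f_1$. By Chebyshev's inequality, $P(B_{k,h}(f))\le2^{k+1}/m_h$.

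**Facts 6.10.** *For every $h\ge0$,*
$$\mathbb E\max_f|S_n(t_0f)|\le C\sqrt n\,\kappa_n,\qquad\mathbb E\max_f|S'_{m_h}(t_hf)|\le C\sqrt{m_h}\,\kappa_n,\tag{6.9}$$
$$\|r_hf\|_1\le C\kappa_n/\sqrt{m_h},\tag{6.10}$$
$$M_{\mathcal G_h}(m_h)\le b_h:=C\sqrt n\,K\,(m_h/n)^{1/4},\tag{6.11}$$
$$|r_0f|\le|r_hf|+\sqrt n\sum_k2^{-k/2}\delta_k(f)\mathbf 1_{B_{k,h}(f)}.\tag{6.12}$$

*Proof.* For $y\ge1$, apply (6.2) with $x=y2^{k+1}$ to the $k$-th term $g$ of $t_0f$. It gives $|S_n(g)|\le Cy\sqrt n\,2^{k/2}\delta_k(f)$, except with probability $e^{-x}$. Summed over all cells and all $k$, the exceptional probabilities are at most
$$\sum_{k\ge0}2^{2^{k+1}}e^{-y2^{k+1}}\le Ce^{-y/2}.\tag{6.13}$$
With (6.8), this yields the first bound in (6.9). The second is proved in the same way, since (6.2) applies to independent variables.

Since $r_hf=f_2+\sum_k\Delta_kf\mathbf 1_{B_{k,h}(f)}$, the bound (6.10) follows from the Cauchy-Schwarz inequality and (6.8).

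Symmetrization and contraction ([18], Lemma 6.3 and Theorem 4.12) give the inequality of Giné and Zinn
$$M_{\mathcal G_h}(m_h)\le5m_h\max_f\|r_hf\|_1+8\,\mathbb E\max_f|S'_{m_h}(r_hf)|.$$
By (6.9) and (6.10), the right side is at most $C\sqrt{m_h}(\kappa_n+\kappa_{m_h})$. Now (6.11) follows from $\kappa_m\le(n/m)^{1/4}K$.

Finally, $t_0f-t_hf=\sum_k\Delta_kf\mathbf 1_{B_{k,h}(f)\setminus B_{k,0}(f)}$, which implies (6.12). ∎

Let $F_h=\max_f|r_hf|$. We have
$$|S_n(f)|\le|S_n(t_0f)|+n\|r_0f\|_1+\sum_i|r_0f(X_i)|.$$
Apply (6.12) at the point $X_i$, with $h=D_i$. In view of (6.9) and (6.10), we obtain
$$\mathbb E\|S_n\|_{\mathcal F}\le C\sqrt nK+\mathbb E(U_1+U_2+U_3),\tag{6.14}$$
where
$$\begin{aligned}
U_1&=\sum_{h\ge0}\ \sum_{i:D_i=h}F_h(X_i)\mathbf 1_{F_h(X_i)>2b_h},\\
U_2&=\sum_{h\ge0}\max_f\sum_{i:D_i=h}\min(|r_hf(X_i)|,2b_h),\\
U_3&=\sqrt n\,\max_f\sum_{k\ge0}2^{-k/2}\delta_k(f)\,\#\{i:X_i\in B_{k,D_i}(f)\}.
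\end{aligned}$$

*Control of $U_1$.* By (6.11), $\max_{i\le m_h}F_h(X_i')$ has mean at most $b_h$. It therefore exceeds $2b_h$ with probability at most $1/2$. Decomposing according to the first $i$ such that $F_h(X_i')>2b_h$, we get $m_hP(F_h\mathbf 1_{F_h>2b_h})\le2b_h$. Hence, by Fact 3,
$$\mathbb E(U_1)\le\sum_hn2^{-h}\,\frac{2b_h}{m_h}\le C\sqrt nK.\tag{6.15}$$

*Control of $U_2$.* Since $\lceil\lambda_h\rceil\le Cum_h$, subadditivity gives $M_{\mathcal G_h}(\lceil\lambda_h\rceil)\le Cub_h$. Apply Lemma 6.6 to the truncated class, with $b=Cub_h$ and $k=u(h+1)$. On $\Omega_u$, outside an event of probability at most $2^{1-u}$, the term of index $h$ in $U_2$ is at most $Cu^2(h+1)b_h$ for every $h$. On $\Omega_u$ no depth exceeds $8\log_2(un)$, and
$$\sum_{h\le8\log_2(un)}(h+1)\Big(\frac{m_h}n\Big)^{1/4}\le\sum_h\frac1{(h+1)^2}+\frac{(1+8\log_2(un))^2}{n^{1/4}}\le Cu.$$
Consequently
$$\mathbb P(\Omega_u,\ U_2>Cu^3\sqrt nK)\le2^{1-u}.\tag{6.16}$$

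*Control of $U_3$.* For each $k$ and each cell of $\mathcal P_{k+1}$, apply Lemma 6.7 with $s=2^k$ and $B_h=B_{k,h}(f)$. By (6.13) and (6.8),
$$\mathbb P(\Omega_u,\ U_3>Cu\sqrt nK)\le Ce^{-u/2}.\tag{6.17}$$

*End of the proof.* From (6.3), (6.16) and (6.17), for every positive integer $u$,
$$\mathbb P(U_2+U_3>Cu^3\sqrt nK)\le Cu^{-4}.$$
This tail is integrable, so that $\mathbb E(U_2+U_3)\le C\sqrt nK$. With (6.14) and (6.15), Theorem 3.1 is proved. ∎

## 7 Appendix

We prove (6.2) and Proposition 3.2, under the reductions of Section 6.1. Put $S_{a,e}(f)=\sum_{a<j\le e}\bar f(X_j)$. Let $V$ be the least number in $[4,\infty[$ such that, for all $f$ and all $0\le a<e\le n$,
$$\mathbb E_a\big(S_{a,e}(f)^2\big)\le V\max\big((e-a)\|f\|_2^2,\|f\|_\infty^2\big).$$
Clearly $V\le4n^2$. We shall bound $V$ in terms of $\sqrt V$. The first lemma is a version of the John-Nirenberg inequality.

**Lemma 7.1.** *If $b>0$ and $b^2\ge V\max((e-a)\|f\|_2^2,\|f\|_\infty^2)$, then*
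$$\mathbb E_a\exp\big(|S_{a,e}(f)|/(Cb)\big)\le2.$$

*Proof.* For $a\le s\le e$ we have $\mathbb P_s(|S_{s,e}(f)|>2b)\le1/4$. Let $\tau$ be the first $t>s$ with $|S_{s,t}(f)|>4b$. Conditioning at time $\tau$ gives $\frac34\mathbb P_s(\tau\le e)\le\frac14$. The increments are bounded by $b$, so $|S_{s,\tau}(f)|\le5b$ on $\{\tau\le e\}$. Iterating, we find $\mathbb P_a(|S_{a,e}(f)|>5kb)\le3^{-k}$ for every integer $k$. ∎

**Lemma 7.2.** *$V$ is bounded by an absolute constant.*

*Proof.* Fix $a$ and $e$, put $l=e-a$, and assume that $\|f\|_2\le1$ and $\|f\|_\infty\le\sqrt l$. All the indices $i,j$ below belong to $]a,e]$. By (6.1),
$$\sum_j\mathbb E_a(f^2(X_j))\le2l.\tag{7.1}$$
For $r\ge0$, let $u_r=f\mathbf 1_{|f|\le2^{r/2}}$ and $v_r=f-u_r$. Given $i<j$, take $r$ such that $2^r\le j-i<2^{r+1}$, and write $\bar f(X_i)=\bar u_r(X_i)-P(v_r)+v_r(X_i)$. Then
$$\mathbb E_a\big(S_{a,e}(f)^2\big)\le Cl+2(T_1-T_2+T_3),$$
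where $T_1$, $T_2$ and $T_3$ are the sums over $i<j$ of
$$\mathbb E_a\big(\bar u_r(X_i)\bar f(X_j)\big),\qquad P(v_r)\,\mathbb E_a\big(\bar f(X_j)\big),\qquad\mathbb E_a\big(v_r(X_i)\bar f(X_j)\big).$$

*Control of $T_1$.* Fix $j$ and $r$ with $j-2^r>a$. Let $Y$ be the sum of $\bar u_r(X_i)$ over the corresponding indices $i$, and let $y=|Y|/\sqrt{V2^r}$. By Lemma 7.1, $\mathbb E_a(y^3)\le C$.

Put $\mu=\mu_{j-2^r,j}$ and $\psi_r=(2^{-r/2}|v_r|)^{3/2}$. Young's inequality gives
$$y\,2^{-r/2}|f|\le1+y^3+\psi_r.$$
The measure $|\mu-P|$ has mass at most $2\phi_{j-2^r,j}$ and is dominated by $\mu+P$. Therefore
$$\big|\mathbb E_a(Y\bar f(X_j))\big|\le\mathbb E_a\Big(|Y|\int|f|\,d|\mu-P|\Big)\le\sqrt V\,2^r\big(C\phi_{j-2^r,j}+\mathbb E_a(\psi_r(X_j))+P(\psi_r)\big).$$
Since $\phi_{i,j}$ is nondecreasing in $i$, we have $\sum_r2^r\phi_{j-2^r,j}\le2\sum_{a<i<j}\phi_{i,j}$. Moreover
$$\sum_r2^r\psi_r=|f|^{3/2}\sum_{r:\,2^r<f^2}2^{r/4}\le Cf^2.$$
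Summing over $j$, and using (6.1) and (7.1), we obtain $|T_1|\le C\sqrt V\,l$.

*Control of $T_2$.* We have $|P(v_r)|\le2^{-r/2}\le\sqrt{2/(j-i)}$, and the sum of these terms over $i$ is at most $3\sqrt l$. Also $\sum_j|\mathbb E_a(\bar f(X_j))|\le2\Phi\sqrt l$. Hence $|T_2|\le2l$.

*Control of $T_3$.* Put $\alpha=|f(X_i)|$. If $v_r(X_i)\ne0$, then $\alpha>1$ and $j-i<2\alpha^2$. Splitting $f$ at the level $\alpha$, we find in that case
$$|\mathbb E_i(\bar f(X_j))|\le2\alpha\phi_{i,j}+\alpha^{-1}+\mathbb E_i\big(|f(X_j)|\mathbf 1_{|f(X_j)|>\alpha}\big).$$
Multiply by $\alpha$ and sum. By (7.1), $|T_3|\le6l+\mathbb E_a(T)$, where $T$ is the sum of $|f(X_i)f(X_j)|$ over the pairs such that $1<|f(X_i)|<|f(X_j)|$ and $0<j-i<2f^2(X_i)$.

For $p\ge0$, let $A_p=\{2^p<|f|\le2^{p+1}\}$ and
$$R_{j,p}=\#\{i:0<j-i<8\cdot4^p,\ X_i\in A_p\},\qquad W_{i,p}=\#\{j:0<j-i<8\cdot4^p,\ |f(X_j)|>2^p\}.$$
Then $T\le4\sum_j\sum_{p\le q}2^{p+q}\mathbf 1_{A_q}(X_j)R_{j,p}$. The inequality $R\le\theta+R^3/\theta^2$, with $\theta=2^{2(q-p)/3}$, yields
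$$2^{p+q}R\le2^{-(q-p)/3}(4^q+4^pR^3).$$
It follows that
$$T\le C\sum_jf^2(X_j)+4\sum_p4^p\sum_j\mathbf 1_{|f(X_j)|>2^p}R_{j,p}^3.$$

Fix $p$, and assign each $j$ contributing to the last sum to the first index $i$ counted in $R_{j,p}$. Then $R_{j,p}\le W_{i,p}$, and at most $W_{i,p}$ indices are assigned to a given $i$. So the sum over $j$ is at most $\sum_i\mathbf 1_{A_p}(X_i)W_{i,p}^4$. Since $P(|f|>2^p)\le4^{-p}$, Lemma 6.1 gives $\mathbb E_i(W_{i,p}^4)\le C$. By (7.1), $\mathbb E_a(T)\le Cl$.

By homogeneity, these three bounds show that $V\le C(1+\sqrt V)$, which proves the lemma. ∎

*Proof of (6.2) and of Proposition 3.2.* We apply Lemma 7.1 on short blocks, a device used by Lê [17] for processes of bounded mean oscillation. Assume that $f\ne0$, and let $x\ge1$. Divide $\{1,\dots,n\}$ into at most $\lceil x\rceil$ intervals of length at most $n/x+1$. On each of them, Lemma 7.1 applies with
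$$b=\sqrt V\big(\sqrt{n/x}\,\|f\|_2+\|f\|_\infty\big).$$
By successive conditioning, $\mathbb E\exp(|S_n(f)|/(Cb))\le2^{\lceil x\rceil}\le4^x$. Hence $\mathbb P(|S_n(f)|>3Cbx)\le e^{-x}$, which is (6.2) by Lemma 7.2. Proposition 3.2 follows by integration and by the reductions of Section 6.1. ∎
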